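# The Memory Needed to Project Abstract Probabilistic Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An abstract action model constrains the outcome distribution of an action without fixing it. An agent that uses such models must therefore carry a set of distributions forward from one action to the next. This paper determines how much memory that takes, up to a constant factor in the exponent. For a fixed number $n\ge 12$ of states and a fixed additive error of at most $0.4$, projecting through $T$ actions, each seen once and in order, takes $(\log T)^{\Theta(n^2)}$ bits in the worst case. The upper bound comes from a deterministic rule whose probability bounds are always valid. It needs no mixing assumption and also handles max-min planning with observed states. The lower bound holds for every representation, for randomized rules, and for a fixed finite library of belief function actions. If the agent must also condition on arbitrarily improbable observations, five states force $\Omega(T)$ bits. A fixed Bayesian model needs only $O(\log T)$ bits in either setting.

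## 1 Introduction

An agent with a Bayesian model can forget its past. One distribution over the current state summarizes every action it has taken. When the model is an abstraction, however, omitted variables may steer the outcomes, and a single distribution is no longer justified. For this reason [Chrisman, 1992] modeled actions by belief functions and gave a rule for projecting a belief function through an action. That paper also showed by example that the exact poststate need not be a belief function. So what must an agent remember if its predictions are to stay nearly exact through a long sequence of actions?

Later work developed other sound representations for projection ([Doan and Haddawy, 1996], [Ha and Haddawy, 1996]). Belief function models are now used as abstractions in control [Gracia and Lahijanian, 2025], and sets of beliefs are propagated forward for safety shielding [Scarbro and Mangal, 2026]. Three standard ways to guarantee accuracy are available. One can store the whole plan and evaluate it backward [de Cooman et al., 2009]. One can approximate the current set to within $\varepsilon/T$ after each of $T$ actions, which takes memory polynomial in $T$ when the number of states is fixed. Or one can assume that the actions mix, so that old errors decay ([Hartfiel, 1998], [Škulj and Hable, 2013]). Mixing is a poor assumption in planning, where actions often have permanent effects.

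This paper shows that, for a fixed number $n$ of states and fixed accuracy, memory polylogarithmic in $T$ suffices without mixing. It also shows that the exponent must grow quadratically with $n$. Section 2 explains where that exponent comes from, and Section 3 defines the model. Section 4 presents a sound projection rule that retains $O((\log T)^{(n+1)^2})$ bits. Section 5 proves that every rule needs $(\log T)^{n^2/8-O(n)}$ bits. Section 6 treats observations, which can make it necessary to retain a constant fraction of the history.

## 2 Rounding Problems

A walker crosses a stream on $k$ stepping stones. Each step succeeds with probability at least $1/2$. A slip returns her to the bank, where she waits for the next attempt. Three states describe the situation: on the bank, on the stones, and across. A plan of $2^k$ attempts has length $T\approx k2^k$ and succeeds with lower probability above $0.6$.

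Now suppose a projector rounds its bounds downward to save space. If it rounds the probability $2^{-k}$ of a successful attempt to zero, its final bound is vacuous. Small probabilities must therefore be kept to relative precision. A fixed relative precision is not enough either. Weakening each $1/2$ to $(1-\eta)/2$ reduces the final bound to at most $(1-\eta)^k$, so $\eta$ must be $O(1/\log T)$. Plans of this kind can be nested, and each additional state can cost another factor of $\log T$.

A Bayesian projector pays for this precision with a few extra digits. A projector of sets pays far more, because a convex set whose boundary has dimension $d$ can have about $\eta^{-d/2}$ independent features at precision $\eta$ [Dudley, 1974]. If half of the states supply dimensions and the other half magnify errors, the exponent is about $n^2/8$. Section 5 turns this estimate into a proof. Section 4 shows that errors cannot be magnified much further.

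## 3 Modeling Action

Let $\Omega$ be a frame of $n$ states. An action assigns to each prestate $i$ a nonempty closed convex set $C_i$ of poststate distributions. In a belief function model, $C_i$ consists of the distributions consistent with a mass-assignment $m(\cdot\mid i)$. The exact projection of a set $K$ of prestate distributions is

$$\Big\{\sum_i p_i\,q^i \;:\; p\in K,\ q^i\in C_i\Big\}.$$

The unmodeled variables may select the $q^i$ afresh at each execution.

For a payoff vector $f\in\mathbb R^n$, the lower expectation of the action is $F(f)_i=\min_{q\in C_i}q\cdot f$. After actions $F_1,\dots,F_t$ are executed from state $i$, the lower expectation of $f$ is $E_t(f)_i$, where

$$E_t=F_1\circ F_2\circ\cdots\circ F_t. \tag{1}$$

The lower and upper probabilities of $A\subseteq\Omega$ are $E_t(1_A)_i$ and $-E_t(-1_A)_i$. By backward induction, these are also the extreme probabilities available to an adversary who selects each distribution knowing the whole history. Notice that the newest action is applied first in (1). The work done for $E_{t-1}(f)$ is therefore of no direct use for $E_t(f)$.

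Our upper bound uses only two properties of these maps. Call $F:\mathbb R^n\to\mathbb R^n$ an *operator* if

$$f\le g\ \Rightarrow\ F(f)\le F(g),\qquad F(\lambda f+c)=\lambda F(f)+c\quad(\lambda\ge0,\ c\in\mathbb R).$$

Inequalities, absolute values and addition of constants are coordinatewise, and $\|f\|=\max_j|f_j|$. Every operator satisfies $\min_j f_j\le F(f)_i\le\max_j f_j$. Operators are closed under composition and under coordinatewise maximum. A step at which the agent observes the state and picks the best of several abstract actions is thus an operator, and (1) then gives the optimal guaranteed payoff of a closed-loop plan.

A *forward rule with $M$ bits* is told $T$ and reads up to $T$ actions, once each and in order. Only $M$ bits pass from one action to the next, and queries are answered from those bits. The rule may consult the current time, toss coins, and compute without limit. For Bayesian actions, $M=O(n\log(nT/\varepsilon))$ gives error $\varepsilon$, since it suffices to round the current distribution after each step.

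## 4 Projection

Fix $T\ge1$ and $\varepsilon,\rho\in(0,1)$. Put $H=\lfloor\log_2T\rfloor+1$ and $\kappa=\varepsilon/(2H)$. Let $\zeta$ be the largest power of two not exceeding $\rho/(H(16T+2n))$, and put

$$J=\lceil\log_2(nT^2/\zeta)\rceil,\qquad B=(18nJ)^n.$$

Let $\eta$ be the largest power of two not exceeding $\kappa/(12B)$. The rule will work to relative precision $\eta$ and absolute precision $\zeta$. The important point is that $1/\eta$ is only polylogarithmic in $T$.

We begin with precise models. The first lemma limits how far a prediction can travel when there are only $n$ states. It is a Markov chain version of the coin problem bounds for branching programs ([Brody and Verbin, 2010], [Steinberger, 2013]). We need arbitrary transition probabilities and a bound relative to the net displacement, so the Appendix gives a full proof.

**Lemma 1** *Let $X_0,\dots,X_t$, with $t\le T$, be a possibly time-varying Markov chain on $n$ states with a fixed start. Let $f\in[0,1]^n$ and $Y_s=\mathbb E[f(X_t)\mid X_s]$. Then*

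$$\mathbb E\sum_{s=1}^t|Y_s-Y_{s-1}|\le B\,\mathbb E|Y_t-Y_0|+\zeta.$$

**Lemma 2** *Let $P_s,Q_s$, for $1\le s\le t\le T$, be stochastic matrices with $|Q_s-P_s|\le3\eta\min(P_s,Q_s)$ entrywise. Let $p$ and $q$ be row $i$ of $P_1\cdots P_t$ and of $Q_1\cdots Q_t$. Then $|q_j-p_j|\le\kappa(p_j+\zeta)$ for every $j$.*

**Proof:** For $z\in[0,1]$, run the chain with matrices $P^z_s=(1-z)P_s+zQ_s$ from $i$. Let $V_s(b)$ be the probability of ending at $j$ from state $b$ at time $s$, and let $\varphi(z)=V_0(i)$. The rows of $Q_s-P_s$ sum to zero, so

$$\varphi'(z)=\sum_{s,a,b}\Pr(X_{s-1}=a)\,(Q_s-P_s)(a,b)\,\big(V_s(b)-V_{s-1}(a)\big).$$

Here $|Q_s-P_s|\le3\eta P_s^z$. For $f=1_{\{j\}}$ we have $\mathbb E|Y_t-Y_0|\le2\varphi$, so Lemma 1 gives

$$|\varphi'|\le3\eta(2B\varphi+\zeta)\le\tfrac{\kappa}{2}(\varphi+\zeta).$$

Thus $\ln(\varphi+\zeta)$ changes by at most $\kappa/2$ on $[0,1]$. The claim follows from $e^{\kappa/2}-1\le\kappa$. □

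We now define the representation. Let $\Gamma\subset[-1,1]$ consist of $0$ and the floating-point numbers $\pm2^{-a}(1+b\eta)$, for integers $1\le a\le\log_2(1/\zeta)$ and $0\le b\le1/\eta$. The *table* of an operator $F$ records the sets

$$\mathcal D_i=\{g\in\Gamma^n:F(g)_i\ge0\}$$

in $n|\Gamma|^n$ bits. From the table we read off the *rounded operator*

$$\tilde F(f)_i=\max_{g\in\mathcal D_i}\ \min\{p\cdot f:\ p\text{ a distribution},\ p\cdot g\ge0\}. \tag{2}$$

The table is a finite list of acceptable gambles in the spirit of [Walley, 1991], and (2) discretizes a known max-min representation of operators [Akian et al., 2018].

**Lemma 3** *$\tilde F$ is an operator and $\tilde F\le F$. If $\tilde F(h)_i=0$, then $F(h-\eta|h|)_i\le2\zeta\|h\|$.*

**Proof:** The set $\mathcal D_i$ contains $0$, and each of its members has a nonnegative coordinate. So (2) is well defined, and it has both operator properties. By linear programming duality, the inner minimum is the largest $c$ such that $f-c\ge\lambda g$ for some $\lambda\ge0$. For this $c$ we have $F(f)_i-c\ge\lambda F(g)_i\ge0$. Hence $\tilde F\le F$.

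For the last claim we may assume $h\ne0$ and scale so that $\|h\|=1/2$. Let $g_j$ be the largest member of $\Gamma$ strictly below $h_j$. Then $h-\eta|h|-\zeta\le g$. If $g$ belonged to $\mathcal D_i$, then (2) would give $\tilde F(h)_i>0$. Therefore $F(h-\eta|h|)_i-\zeta\le F(g)_i<0$. □

The next lemma is the main step. It shows that $T$ roundings cost a relative error of only $\kappa$, where simply adding the errors would give $T\eta$. The proof finds one Markov chain that bounds the true computation from above, and a slight perturbation of it that bounds the rounded computation from below.

**Lemma 4** *Let $F_1,\dots,F_t$ be operators, with $t\le T$, and let each $G_s$ be either $F_s$ or $\tilde F_s$. For $\|f\|\le2$,*

$$G_1\circ\cdots\circ G_t(f)\ \ge\ F_1\circ\cdots\circ F_t(f-\kappa|f|)-\rho/H.$$

**Proof:** Put $v_t=f$ and $v_{s-1}=G_s(v_s)$. Put $u_t=f-\kappa|f|$ and $u_{s-1}=F_s(u_s)$. Fix $s$ and $i$, and define

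$$h=v_s-v_{s-1}(i),\qquad g=h-\eta|h|-8\zeta,\qquad g'=u_s-u_{s-1}(i).$$

We have $G_s(h)_i=0$ and $\|h\|\le4$. It follows that $F_s(g)_i\le0$, by Lemma 3 if $G_s=\tilde F_s$ and by monotonicity otherwise. Also $F_s(g')_i=0$.

For every $\alpha\in[0,1]$, the vector $\alpha g-(1-\alpha)g'$ has a nonpositive coordinate. Otherwise $\alpha g\ge(1-\alpha)g'+c$ for some $c>0$, and applying $F_s$ would give $0\ge c$. The minimax theorem therefore supplies a distribution $\pi$ with

$$\pi\cdot g\le0\le\pi\cdot g'.$$

Define row $i$ of two stochastic matrices by

$$P_s(i,j)=\pi_j,\qquad Q_s(i,j)=\pi_j(1-\eta\operatorname{sgn}h_j)/Z,$$

where $Z\in[1-\eta,1+\eta]$ normalizes the row. Since $\eta\le1/3$, these matrices satisfy the hypothesis of Lemma 2. Moreover, $\sum_jQ_s(i,j)h_j=\pi\cdot(h-\eta|h|)/Z\le16\zeta$. Doing this for every $s$ and $i$ yields

$$u_{s-1}\le P_su_s,\qquad v_{s-1}\ge Q_sv_s-16\zeta.$$

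With $p$ and $q$ as in Lemma 2,

$$\begin{aligned}
v_0(i)&\ge q\cdot f-16T\zeta\\
&\ge p\cdot(f-\kappa|f|)-(16T+2n)\zeta\\
&\ge u_0(i)-\rho/H. \qquad\square
\end{aligned}$$

The projection rule keeps a stack of tables, each with a height.

1. When $F_t$ arrives, push $\tilde F_t$ with height $1$.
2. While the top two entries, $G$ (older) and $G'$ (newer), have equal height, replace them by the rounding of $G\circ G'$, with height one greater.
3. Answer queries with $\hat E_t$, the composition of the entries with the oldest outermost.

The stack is the logarithmic method of [Bentley and Saxe, 1980], which [Agarwal et al., 2004] used to summarize convex hulls. In that setting, errors made in different blocks of the same height do not add. Here they can, and Lemma 4 is what controls them.

**Theorem 1** *For every sequence of operators, every $t\le T$ and every $f\in[-1,1]^n$,*

$$E_t(f-\varepsilon|f|)-\rho\ \le\ \hat E_t(f)\ \le\ E_t(f). \tag{3}$$

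*The rule is deterministic and retains $O_n(\varepsilon^{-n}L^{(n+1)^2})$ bits, where $L=\log_2(2T/\rho)$. It evaluates each incoming operator at $|\Gamma|^n$ vectors. For fixed $n$, its remaining work per action or rational query is polynomial in the memory bound and the length of the query.*

**Proof:** The merges form an ordered forest of binary trees whose leaves are the actions. A node of height $l$ covers $2^{l-1}$ actions, so all heights are at most $H$. Let $E^{(0)}=E_t$. For $l\ge1$, let $E^{(l)}$ compose, in order, the rounded operators at those nodes of height at most $l$ that have no parent of height at most $l$. Then $E^{(H)}=\hat E_t$.

To pass from $E^{(l-1)}$ to $E^{(l)}$, we first compose some adjacent pairs, which changes nothing, and then round some of the resulting operators. By Lemmas 3 and 4, for $\|f\|\le2$,

$$E^{(l-1)}(f-\kappa|f|)-\rho/H\le E^{(l)}(f)\le E^{(l-1)}(f).$$

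Applying $f\mapsto f-\kappa|f|$ a total of $r\le H$ times multiplies positive coordinates by $(1-\kappa)^r\ge1-\varepsilon$ and negative coordinates by $(1+\kappa)^r\le1+\varepsilon$. Starting from $\|f\|\le1$, every iterate has norm at most $2$ and is at least $f-\varepsilon|f|$. Chaining the $H$ inequalities proves (3).

We have $H,J=O_n(L)$, so $1/\eta=O_n(L^{n+1}/\varepsilon)$ and $|\Gamma|=O_n(L^{n+2}/\varepsilon)$. At most $H$ tables are retained, for a total of $Hn|\Gamma|^n$ bits. An action causes fewer than $H$ merges, and a merge evaluates two rounded operators for each grid vector. Each minimum in (2) is attained at one of $O(n^2)$ distributions, supported on at most two states and determined by $g$. A query is thus a sequence of at most $H$ searches and multiplications by matrices with short rational entries. This gives the time bound. □

In particular, the reported interval for any event contains the exact interval. Each endpoint is correct to relative error $\varepsilon$ plus absolute error $\rho$, and the cost of $\rho$ is only polylogarithmic. The same summary serves every start state and every goal.

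Tables can also be reused across repeated subplans. Suppose a plan is given by $r$ definitions, each either a primitive operator or the concatenation of two earlier definitions. Its length can be exponential in $r$.

**Corollary 1** *For fixed $n$, a table satisfying (3) for such a plan can be computed in time polynomial in $r$, $1/\varepsilon$, $\log(1/\rho)$ and the cost of evaluating the primitives.*

**Proof:** Take $T=2^r$ and compute one table per definition. The error analysis in Theorem 1 used only that the forest has at most $T$ leaves and height at most $H$. □

## 5 Limits of Representation

It might seem that a better data structure could remove the exponent $n^2$. We show that none can. Consider the library consisting of the following actions, for all states $i,j,l$. Each leaves every state other than $i$ unchanged.

- $\mathrm{move}(i\to j)$ sends $i$ to $j$. It is idle when $i=j$.
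- $\mathrm{coin}(i\to j,l)$ sends $i$ to $j$ or $l$, with probability $1/2$ each.
- $\mathrm{choose}(i\to j,l)$ has the single focal element $m(\{j,l\}\mid i)=1$.

**Theorem 2** *For each $n\ge12$ there is a $c_n>0$ such that the following holds for all large $T$. Suppose a forward rule, on every plan of length $T$ over this library, estimates the upper probability of ending in state $1$ from state $1$ to within $0.4$, with probability at least $2/3$. Then*

$$M\ \ge\ c_n(\log T)^{\frac12\lfloor(n-10)^2/4\rfloor}.$$

The proof stores a long bit string in a set of distributions, so that a bit selected later has a tiny effect on a probability. This is a form of the index problem [Kremer et al., 1999]. The effect is then magnified by the alternating formulas of [O'Donnell and Wimmer, 2007] and [Amano, 2009], evaluated with few states as in [Brody and Verbin, 2010]. Magnification repeats the experiment so often that a randomized rule could succeed by sampling. An intermediate stage prevents this by hiding the relevant experiments among decoys.

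**Proof:** Put

$$d=\lfloor(n-10)/2\rfloor,\qquad h=\lceil(n-10)/2\rceil+2,\qquad k=\lfloor(\ln T)/(11h)\rfloor.$$

Then $n=d+h+8$ and $h\ge3$. All limits are taken as $k\to\infty$ with $n$ fixed. Let $\gamma=4^{-d-1}$, let $R$ be the largest power of two with $R^2\le2\gamma k^{h-2}$, and let

$$U=\{0,1/R,\dots,(R-1)/R\}^d.$$

A *trial* is a plan that, started in state $1$, always ends in state $0$ or $1$. Its *value* is the upper probability of ending in $1$.

*Step 1: lookups.* For a dyadic $\pi\in[0,1)$ and distinct states $i,j,l$, define $\mathrm{split}(i;\pi;j,l)$ as follows. For each binary digit of $\pi$, execute $\mathrm{coin}(i\to i,j)$ if the digit is one, and $\mathrm{coin}(i\to i,l)$ otherwise. Then execute $\mathrm{move}(i\to l)$. This sends $i$ to $j$ with probability $\pi$, and to $l$ otherwise. Every split below uses $2\log_2R+2d+2$ digits.

A lookup uses the $d+6$ states $0,1,a,b,s_0,\dots,s_{d+1}$. For $u\in U$, the plan $\mathrm{load}(u)$ executes

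$$\mathrm{coin}(a\to a,b),\quad \mathrm{split}(b;u_j;s_j,s_0)\qquad\text{for }j=1,\dots,d,$$

followed by $\mathrm{split}(a;2^{-d}|u|_2^2;s_{d+1},s_0)$. From $a$, it produces the distribution $p_u$ with

$$p_u(s_j)=2^{-j}u_j\quad(1\le j\le d),\qquad p_u(s_{d+1})=4^{-d}|u|_2^2,$$

and the remaining mass on $s_0$. For $w\in U$, put $c_w=\frac12-\gamma|w|_2^2$ and

$$f_w(s_0)=c_w,\qquad f_w(s_j)=c_w+2^{j+1}\gamma w_j\quad(1\le j\le d),\qquad f_w(s_{d+1})=c_w-\tfrac14.$$

These numbers lie in $[0,3/4]$, and

$$p_u\cdot f_w=\tfrac12-\gamma|u-w|_2^2. \tag{4}$$

The *lookup* with data $x\in\{0,1\}^U$ and key $w\in U$ has two parts. The data part goes through $U$ in a fixed order. At $u$ it executes $\mathrm{choose}(1\to1,a)$ if $x_u=1$ and idles otherwise, and then executes $\mathrm{load}(u)$. It ends with $\mathrm{move}(1\to0)$. The key part executes $\mathrm{split}(s_j;f_w(s_j);1,0)$ for $j=0,\dots,d+1$.

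The adversary's only decision is which $u$ with $x_u=1$ to use, if any. By (4), the value is $\frac12$ when $x_w=1$. Otherwise it is at most $\frac12-\gamma/R^2\le\frac12\exp(-k^{2-h})$.

*Step 2: blocks.* A *test* is a concatenation of $k$ lookups. Lookups never leave state $0$, so the value of a test is the product of their values. Call a test *good* if $x_w=1$ in all its lookups.

A *block* contains $N=\lceil e^{7hk}\rceil$ tests and uses two more states, $y$ and $z$. It begins with $\mathrm{move}(1\to z)$. For each test it executes $\mathrm{choose}(z\to z,1)$, the test, and $\mathrm{move}(1\to y)$. It ends with $\mathrm{move}(z\to0)$ and $\mathrm{move}(y\to1)$.

The adversary can enter at most one test, so the value of a block is the largest value of its tests. With a good test, this value is $\beta_0=2^{-k}$. Without one, it is at most $\alpha_0=\beta_0\exp(-k^{2-h})$.

*Step 3: magnification.* Trials with values $v_1,\dots,v_r$ can be combined using one new state $o$.

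- For AND, follow each trial by $\mathrm{move}(0\to o)$, and finish with $\mathrm{move}(o\to0)$. The value is $\prod_i v_i$.
- For OR, follow each trial by $\mathrm{move}(1\to o)$ and $\mathrm{move}(0\to1)$, and finish with $\mathrm{move}(1\to0)$ and $\mathrm{move}(o\to1)$. The value is $1-\prod_i(1-v_i)$.

Build a formula of depth $h$ with blocks at level $0$, ORs at odd levels, and ANDs at positive even levels. Each level of gates needs one state, so the total is $d+8+h=n$. Define the *score* of a node to be its value at even levels and one minus its value at odd levels. A gate whose children have scores $q_i$ then has score $\prod_i(1-q_i)$.

Write $\lambda(q)=-\ln(1-q)$. For $0\le l\le h-2$, give the gates at level $l+1$ fan-in $r_l=\lceil k/\lambda(\alpha_l)\rceil$, and define

$$\beta_{l+1}=(1-\alpha_l)^{r_l},\qquad \alpha_{l+1}=\beta_{l+1}\exp(-k^{l+3-h}).$$

By induction, $e^{-k}/2\le\beta_l\le2^{-k}$ and $\alpha_l\ge e^{-2k}/2$ for $l\le h-1$. Hence $r_l\le e^{3k}$. Since $\lambda$ is convex and $\lambda(0)=0$,

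$$r_l\big(\lambda(\beta_l)-\lambda(\alpha_l)\big)\ge r_l\lambda(\alpha_l)(\beta_l/\alpha_l-1)\ge k^{l+3-h}.$$

So children with scores at least $\beta_l$ give a score at most $\alpha_{l+1}$. Children with scores at most $\alpha_l$ give a score at least $\beta_{l+1}$.

At level $h-1$ the two thresholds have ratio $e^k$. Give the root fan-in $\lceil k/\beta_{h-1}\rceil\le e^{3k}$. Its score is at most $e^{-k}$ if its children score at least $\beta_{h-1}$, and at least $1-(k+1)e^{-k}$ if they score at most $\alpha_{h-1}$. Taking parity into account, the formula has value $1-o(1)$ if every block contains a good test, and value $o(1)$ if none does.

There are $S\le e^{3hk}$ blocks. A lookup has length polynomial in $k$, so the whole plan has length at most $e^{10hk}k^{O_n(1)}\le T$. Pad it with idle actions.

*Step 4: a small memory cannot detect a good test.* Let $\theta=e^{-11h}$, and suppose that $M\le\theta^2|U|$. In an *ordinary* block, all data bits and keys are independent, each bit equals one with probability $\theta$, and each key is uniform. A *planted* block is obtained by picking one test uniformly and conditioning on its being good.

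Fix the rule's memory at the start of a block. For each lookup, record the memory when it begins, the memory $Z$ after its data part, and its key $w$. Also record the memory at the end of the block. Given the record up to the start of a lookup, conditioning that lookup on $x_w=1$ multiplies the probability of $(Z,w)$ by

$$\Lambda=\Pr(x_w=1\mid Z,w)/\theta.$$

It does not change the conditional law of what follows, because the data affect the future only through $Z$.

Work in an ordinary block, conditionally on that earlier record. Then $\mathbb E\Lambda=1$. Pinsker's inequality and the independence of the data bits give

$$\begin{aligned}
\mathbb E\Lambda^2&=1+\frac1{\theta^2|U|}\sum_{u\in U}\mathbb E\big(\Pr(x_u=1\mid Z)-\theta\big)^2\\
&\le1+\frac{\sum_uI(x_u;Z)}{2\theta^2|U|}\ \le\ 1+\frac{M\ln2}{2\theta^2|U|}\ \le\ 2.
\end{aligned}$$

Let $\Lambda_j$ be the product of these factors over the $k$ lookups of test $j$. Given the record before that test, it has mean $1$ and second moment at most $2^k$. The variables $\Lambda_j-1$ are therefore orthogonal. The likelihood ratio of a planted record to an ordinary one is $N^{-1}\sum_j\Lambda_j$, and its variance is at most $2^k/N$. So the two laws of the final memory are within $\sqrt{2^k/N}$ in total variation.

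Now fill the formula with independent blocks, either all ordinary or all planted. Replacing the blocks one at a time shows that the two laws of the rule's answer are within $S\sqrt{2^k/N}=o(1)$. Yet the planted plan always has value $1-o(1)$. The ordinary plan has value $o(1)$, except with probability at most $SN\theta^k=o(1)$. A correct rule would answer above $1/2$ with probability at least $2/3$ in the first case, and at most $1/3+o(1)$ in the second. This is a contradiction.

Therefore $M>\theta^2R^d=\Omega_n(k^{d(h-2)/2})$, and $d(h-2)=\lfloor(n-10)^2/4\rfloor$. □

The theorem excludes a direct counterpart of the Bayesian state vector. Suppose a rule keeps a point in a fixed bounded subset of a finite-dimensional normed space, updates it by nonexpansive maps, and reads off its answer by a Lipschitz function. Bayesian projection is such a rule. Moving the point to a net of mesh $c/T$ after each action, for a small constant $c$, changes the answer by at most $0.1$ and needs $O(\log T)$ bits. For $n\ge14$, no rule of this kind can be within $0.3$ on all plans.

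Total ignorance in the choose action is not essential. Replace it by a coin whose probability is known to lie in $[\frac12,\frac12+\delta]$, for any fixed $\delta\in(0,\frac12)$. On four extra states, form an OR of $\lceil r(\frac12+\delta)^{-r}\rceil$ ANDs, each of $r$ such tosses. The adversary can make this succeed with probability at least $1-e^{-r}$, or at most $(r+1)(1+2\delta)^{-r}$. With $r=O_\delta(\log T)$, it simulates choose to within $T^{-2}$. The substitution changes the value of a plan by at most $1/T$ and increases its length polynomially. So Theorem 2 holds for this library when $n\ge16$, with $n-14$ in place of $n-10$ and a constant that also depends on $\delta$.

## 6 Observations

A sensor reading with likelihoods $\ell(i)$ can be treated as a precise action on $\Omega\cup\{\bot\}$. State $i$ stays in place with probability $\ell(i)$ and otherwise moves to the absorbing state $\bot$. Fix a start state, and let $K$ be the exact projection through the actions and readings. For $p\in K$, the number $p(\Omega)$ is the probability of the evidence. When it is always positive, the lower and upper posteriors of $A\subseteq\Omega$ are the minimum and maximum of $p(A)/p(\Omega)$ over $K$.

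**Corollary 2** *Suppose the evidence has lower probability at least a given $\beta\in(0,1]$. Then sound posterior bounds, accurate to $2\varepsilon$, can be maintained through $T$ inputs with $O_n\big(\varepsilon^{-n-1}\log^{(n+2)^2}(2T/(\varepsilon\beta))\big)$ bits.*

**Proof:** Apply Theorem 1 on $n+1$ states with $\rho=\varepsilon\beta$. Let $c^*$ be the lower posterior of $A$. Let $f_c$ equal $1_A-c$ on $\Omega$ and $0$ on $\bot$. Report the largest $c\in[0,1]$ for which $\hat E_t(f_c)\ge0$ at the start state. The right side of (3) shows that this is at most $c^*$. If $0\le c\le c^*-2\varepsilon$, every $p\in K$ satisfies

$$p\cdot(f_c-\varepsilon|f_c|)\ge\varepsilon\,p(\Omega)\ge\rho,$$

so the left side of (3) gives $\hat E_t(f_c)\ge0$. Upper posteriors follow by complementation. □

Long sequences of readings usually have exponentially small probability. A fixed Bayesian model is untroubled by this, since its unnormalized weights can be kept as floating-point numbers of $O(\log T)$ bits. For abstract models, some restriction like the one in Corollary 2 is necessary.

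**Theorem 3** *There is a model with five states, three belief function actions, and one sensor with precise positive likelihoods, for which the following holds. A forward rule that estimates the upper posterior of a fixed state to within $0.4$, with probability at least $2/3$ on every sequence of $T$ inputs, needs $\Omega(T)$ bits.*

**Proof:** The states are $z,a,b,c,g$, and the start is $z$. The actions are the idle action, $\mathrm{choose}(z\to z,a)$, and an action *spread* that sends $a$ to $g,b,c$ with probabilities $0.99,0.005,0.005$ and fixes the other states.

Let $Q=20000$. The reading $+$ has likelihood $1/2$ at $b$, $1/(2Q^2)$ at $c$, and $1/(2Q)$ elsewhere. The reading $-$ has the same likelihoods with $b$ and $c$ exchanged. A third reading takes the remaining probability.

Let $r=\lfloor T/4\rfloor$ and $x\in\{0,1\}^r$. In round $i=1,\dots,r$, execute choose if $x_i=1$ and idle otherwise. Then execute spread and observe $+$. To query position $j$, continue with $r-j+1$ readings of $-$, and pad with idle actions.

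If the process leaves $z$ in round $i$, the posterior of $g$ is

$$\frac{0.99}{0.99+0.005\,(Q^{j-i}+Q^{i-j})}.$$

This equals $0.99$ when $i=j$ and is below $0.01$ otherwise. If the process never leaves $z$, the posterior is zero. Every adversary produces a weighted average of these cases. Hence the upper posterior is $0.99$ if $x_j=1$, and below $0.01$ if $x_j=0$.

From the memory after round $r$, any chosen $x_j$ can thus be recovered with probability at least $2/3$. Take $x$ uniform. By Fano's inequality, the memory holds at least $0.08$ bits of information about each of the $r$ independent bits. So $M\ge0.08\,r$. □

Storing the inputs takes $O(T)$ bits, so this bound has the right order.

## 7 Conclusion

Admitting ignorance in an action model has a definite cost in memory. For fixed $n$ and fixed accuracy, a short stack of rounded subplans gives sound and nearly exact predictions with polylogarithmic memory, whether or not the actions mix. For large $n$, no representation improves its exponent by more than a constant factor. With unrestricted observations, no representation improves on storing the history by more than a constant factor in the worst case.

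Several questions remain. The coefficient of $n^2$ in the exponent lies between $1/8$ and $1$, and Theorem 2 says nothing about very small frames. The tables also grow quickly with $n$, so Theorem 1 establishes the dependence on the horizon but does not yet give a practical projector. The lower bounds show that a substantially smaller projector must restrict its plans or give up a worst-case guarantee. Finding useful restrictions weaker than mixing is a natural next step.

## Appendix: Proof of Lemma 1

The proof removes one likely state from each time step and uses induction. It compares two independent copies of the chain, a probabilistic form of the pairwise distance potential of [Braverman et al., 2014].

**Proof:** A *node* is a pair consisting of a time and a state. The chain can be started at any node, and $Y$ is then a martingale with values in $[0,1]$. A *region* $R$ is a set of nodes with times below $t$. Its *width* is the largest number of its nodes that share a time.

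Start the chain at a node $x$ with time $s_0$, and let $\tau\ge s_0$ be the first time it is outside $R$. Put

$$W=\mathbb E\sum_{s_0\le s<\tau}|Y_{s+1}-Y_s|,\qquad D=\mathbb E|Y_\tau-Y_{s_0}|,\qquad N=\mathbb E(\tau-s_0).$$

We prove, by induction on $w\le n$, that every region of width at most $w$ and every start satisfy

$$W\le(18nJ)^wD+wT2^{-J}N. \tag{5}$$

The lemma follows by taking all nodes with times below $t$, since $nT^22^{-J}\le\zeta$.

If $x\notin R$, all three quantities vanish. This covers $w=0$. So let $x\in R$, which gives $N\ge1$. Write $\bar Y_s=Y_{\min(s,\tau)}$. By optional stopping, $\mathbb E|\bar Y_\sigma-Y_{s_0}|\le D$ for every stopping time $\sigma$.

*Epochs.* Let $z_s=\Pr(\tau>s)$. Steps from times with $z_s\le2^{-J}$ contribute at most $T2^{-J}\le T2^{-J}N$ to $W$. Divide the other times into at most $J$ intervals, called epochs, according to which range $(2^{-j-1},2^{-j}]$ contains $z_s$.

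Fix an epoch $[a,b)$. For each time $s$ in it, mark a node $y_s\in R$ at that time with

$$\pi_s:=\Pr(\tau>s\text{ and the chain is at }y_s)\ \ge\ \frac{z_s}{w}\ \ge\ \frac{z_a}{2w}.$$

The unmarked nodes of $R$ in this epoch form a region $R'$ of width at most $w-1$.

*Segments.* Let $y\in R$ have time $s\in[a,b)$. A *segment* from $y$ runs until the first time $\sigma>s$ at which the chain is outside $R'$. It therefore ends at a marked node, outside $R$, or at time $b$. Put $\Delta(y)=\mathbb E_y|Y_\sigma-Y_s|$.

On the event $\tau>a$, the path from time $a$ to $\min(\tau,b)$ consists of one segment starting at time $a$, followed by segments starting at marked nodes. The first segment contributes at most $2D$ to the expected sum of $\Delta$ over the segments, by the triangle inequality and optional stopping. The others contribute at most $\sum_s\pi_s\Delta(y_s)$.

To bound this sum, run two independent copies of the chain from $x$, each conditioned on $\tau>a$. Say that they *meet* at $s\in[a,b)$ if both are at $y_s$ and neither has left $R$. This has probability $(\pi_s/z_a)^2$.

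Condition on a meeting at $s$. Let $\nu$ be the next meeting time, or $b$ if there is none. The first copy's segment ends at a time $\sigma\le\nu$. Since $|\bar Y-\bar Y'|$ is a submartingale,

$$\mathbb E|\bar Y_\nu-\bar Y'_\nu|\ \ge\ \mathbb E|\bar Y_\sigma-\bar Y'_\sigma|\ \ge\ \Delta(y_s).$$

The last step is Jensen's inequality. Given the first copy, $\sigma$ is fixed and $\bar Y'_\sigma$ has mean $Y_s$.

The difference $\bar Y_\nu-\bar Y'_\nu$ is zero unless $s$ is the last meeting, in which case it equals $\bar Y_b-\bar Y'_b$. Summing over $s$ gives

$$\sum_s(\pi_s/z_a)^2\Delta(y_s)\ \le\ \mathbb E|\bar Y_b-\bar Y'_b|\ \le\ 2D/z_a.$$

Because $\pi_s/z_a\ge1/(2w)$, it follows that $\sum_s\pi_s\Delta(y_s)\le4wD$. The expected sum of $\Delta$ over all segments of the epoch is thus at most $(4w+2)D\le6nD$.

*Induction.* In a segment from $y$, the first step has expected absolute size at most $\Delta(y)$, by optional stopping. The rest of the segment therefore has expected absolute displacement at most $2\Delta(y)$. That remainder runs until it leaves $R'$, so (5) applies to it with $w-1$. The expected variation of the whole segment is at most

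$$3(18nJ)^{w-1}\Delta(y)+(w-1)T2^{-J}\,\mathbb E_y(\sigma-s).$$

Sum over the segments of all epochs, using the Markov property at the start of each. Their expected total length is at most $N$. Adding the discarded steps yields

$$W\le J\cdot6nD\cdot3(18nJ)^{w-1}+(w-1)T2^{-J}N+T2^{-J}N,$$

which is (5). □
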